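# Optimal Time Exponents of Cache-Efficient (min,+) Programs for the GAP Recurrence, with and without Nested Dataflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GAP recurrence computes edit distance under arbitrary gap costs. In 2019, Tang solved it in $O(n^3)$ work and $O(n^{3/4}\log n)$ time, and asked whether sublinear time is compatible with optimal work, space and cache bounds. We determine how small the time can then be for (min,+) programs, that is, data-oblivious algorithms that compute with minimum and addition only. Space and cache misses are measured on a serial execution, with cache size $M$ and line size $B$.

Under the classic $O(n^2/B+n^3/(B\sqrt M))$ cache bound, the optimal time exponent is $3/4$ for fork-join programs and $2/3$ for Nested Dataflow programs. Under the smaller cache bound of Blelloch and Gu, the exponents are $5/6$ and $3/4$. The four algorithms are cache-oblivious, assume a tall cache, and use $O(n^3)$ work and $O(n^2)$ space. The four lower bounds allow any polynomial work, recomputation, and knowledge of the cache parameters. Hence Nested Dataflow has a polynomial advantage over fork-join among cache-efficient (min,+) programs.

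## I. Introduction

A dynamic programming recurrence prescribes an order for filling a table, and that order limits parallelism. Two techniques address the limit. The closure method of Galil and Park [2] solves parts of the table before their inputs are known. It reaches sublinear time but creates large intermediate tables. The recursive method of Chowdhury and Ramachandran [3] uses the cache well but takes superlinear time, even after the Nested Dataflow (ND) method [5] removes its unnecessary control dependencies.

Tang [1] combined these techniques for the GAP recurrence. One of the resulting algorithms is cache-efficient and takes $O(n\log n)$ time. The other takes $O(n^{3/4}\log n)$ time, with $O(n^3)$ space and $O(n^3/B)$ cache misses. That paper leaves open whether a single algorithm can have the advantages of both.

**Problem:** Let $w,w',s$ be nonnegative costs, each available in $O(1)$ time without a memory access. Starting from $D[0,0]=0$, compute, for $0\le i,j\le n$,

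$$
D[i,j]=\min\Big\{D[i-1,j-1]+s_{ij},\ \min_{q<j}\big(D[i,q]+w(q,j)\big),\ \min_{p<i}\big(D[p,j]+w'(p,i)\big)\Big\}. \tag{1}
$$

We ask for the least time compatible with each of two cache bounds:

$$
Q_{\rm CR}=\frac{n^2}{B}+\frac{n^3}{B\sqrt M},
\qquad
Q_{\rm BG}=\frac{n^3}{BM}+\frac{n^2}{B}\log\Big(2+\frac n{\sqrt M}\Big).
$$

The first is the bound of [3] and the target of Tang's question. The second is the improvement by Blelloch and Gu [4], and satisfies $Q_{\rm BG}=O(Q_{\rm CR})$. Logarithms are binary.

| Algorithm | Work | Space | Cache | Time | Time lower bound (Corollary 13) |
|---|---|---|---|---|---|
| Closure [2] | $n^4$ | $n^4$ | $n^4/B$ | $\sqrt n\log n$ | |
| Fork-join [3] | $n^3$ | $n^2$ | $Q_{\rm CR}$ | $n^{\log 3}$ | |
| Fork-join [4] | $n^3$ | $n^2$ | $Q_{\rm BG}$ | $n^{\log 3}$ | |
| ND [1] | $n^3$ | $n^2$ | $Q_{\rm CR}$ | $n\log n$ | |
| ND [1] | $n^3$ | $n^3$ | $n^3/B$ | $n^{3/4}\log n$ | |
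| **Fork-join (Theorem 4)** | $n^3$ | $n^2$ | $Q_{\rm CR}$ | $n^{3/4}\log^3 n$ | $n^{3/4-o(1)}$ |
| **Fork-join (Theorem 4)** | $n^3$ | $n^2$ | $Q_{\rm BG}$ | $n^{5/6}\log^3 n$ | $n^{5/6-o(1)}$ |
| **ND (Theorem 5)** | $n^3$ | $n^2$ | $Q_{\rm CR}$ | $n^{2/3}\log^{5/2} n$ | $n^{2/3-o(1)}$ |
| **ND (Theorem 5)** | $n^3$ | $n^2$ | $Q_{\rm BG}$ | $n^{3/4}\log^{5/2} n$ | $n^{3/4-o(1)}$ |

*Fig. 1. Results and prior work, with $O(\cdot)$ omitted. The entries for [1]–[3] are as tabulated in [1]. Each lower bound concerns polynomial-work (min,+) programs with the model and cache bound of its row.*

**Our Results (Fig. 1):**

1. **A time–cache trade-off** (Theorem 12). Every (min,+) program that computes $D[n,n]$ with work $T_1$, time $T_\infty$ and $Q_1$ cache misses satisfies
$$
T_\infty\ \ge\ 2^{-O(\sqrt{\log T_1})}\min\Big\{\frac n{M^{1/2}},\ \frac{n^2}{\sqrt{BQ_1}}\Big\}.
$$
For fork-join programs, $M^{1/2}$ can be replaced by $M^{1/4}$. The program need not follow recurrence (1), use tiles, or form any closure matrix.

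2. **Matching algorithms** (Theorems 4 and 5). For both cache bounds and both models, we attain the resulting exponent cache-obliviously, with $O(n^3)$ work and $O(n^2)$ serial space. This answers Tang's question affirmatively for serial space. Theorem 5(a) lowers the time, space and cache bounds of Tang's sublinear algorithm simultaneously.

## II. Theoretical Models

**Parallel Model:** A *(min,+) program* is a directed acyclic graph (DAG) of operations. Each operation takes the minimum or the sum of two operands. An operand is a cost, a constant $0$ or $+\infty$, or the result of an operation that precedes it in the DAG. The DAG may contain control edges. It may depend on $n$, $M$ and $B$, but not on the values of the costs. All algorithms in Fig. 1 have this form.

The work $T_1$ is the number of operations. The time $T_\infty$ is the largest number of operations on a directed path. As in [1], forking itself is free. Charging for binary forks would multiply our upper bounds on time by at most $O(\log n)$.

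A program is *fork-join* if its DAG is built from single operations by serial composition "$;$" and parallel composition "$\parallel$". In $a\,;b$, all of $a$ precedes all of $b$. In $a\parallel b$, neither task can use a result of the other.

**Memory Model:** We use the ideal cache model [6], with an initially empty cache of $M$ words, registers included, and lines of $B$ words. Values are indivisible and occupy one word each. They may be copied, and costs may be read for free. The quantity $Q_1$ counts the misses of a serial execution.

Our upper bounds use the depth-first execution and assume $M=\Omega(B^2)$ and $B\le n^2$. As in [1], the bookkeeping of the runtime system is not charged. Our lower bounds hold for every topological order, layout and replacement policy.

Space means the peak memory of the same serial execution, so temporaries of different tasks can reuse addresses. If one charged instead for the fully parallel execution, Tang's question would have an immediate negative answer for $\Theta(n^3)$ work. Performing that many operations in $o(n)$ steps produces $\omega(n^2)$ values in a single step.

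**The Nested Dataflow Model:** ND [5] adds a construct $a\leadsto b$, whose recursive *fire rules* specify which subtasks of $b$ wait for which subtasks of $a$. We need only one simple rule, given in Theorem 5. Our lower bounds for ND hold for arbitrary DAGs.

## III. Cache-Efficient and Sublinear-Time Algorithms

**Organization:** Lemma 1 recalls two standard kernels. Lemmas 2 and 3 reduce GAP to a computation on small tiles. Theorems 4 and 5 perform that computation in the two models.

In this section we pad the table so that its side, again called $n$, is a power of two. Square arrays are stored in Z-order, which makes every aligned square block contiguous. Temporaries are allocated on a stack. The letter $\epsilon$ denotes a sufficiently small constant.

### A. Kernels

**Lemma 1** (see [1], [2], [4]).

(a) Given $x_q$ for $l$ indices $q$, the values $\min_q(x_q+w(q,j))$ for $l$ indices $j$ can be computed in $O(l^2)$ work, $O(\log 2l)$ time, $O(l)$ space and $O(l^2/(BM)+l/B+1)$ misses.

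(b) The (min,+) product of two $V\times V$ matrices, and the closure of an upper triangular one, can be computed in $O(V^3)$ work, $O(\log^2 2V)$ time, $O(V^2)$ space and $O(V^3/(B\sqrt M)+V^2/B+1)$ misses.

These algorithms are fork-join and cache-oblivious.

*Proof.* For (a), run four half-size problems in parallel, two of them into a temporary, and merge by minimum. The serial space obeys $S(l)=S(l/2)+O(l)$. The misses obey $Q(l)=4Q(l/2)+O(l/B)$ until $l\le\epsilon M$.

The product in (b) uses eight subproblems in the same way, with $Q(V)=8Q(V/2)+O(V^2/B)$ until $V^2\le\epsilon M$. For the closure, close the two diagonal blocks in parallel and obtain the off-diagonal block by two products. ∎

A *horizontal update* applies all horizontal transitions of (1) from one rectangle to a disjoint rectangle of the same shape, lying to its right in the same rows. Vertical updates are symmetric.

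**Lemma 2.** Suppose both rectangles are $u\times l$, where $u\le l$ are powers of two, and consist of aligned $u\times u$ blocks. The update takes $O(ul^2)$ work, $O(\log 2l)$ time and $O(ul)$ space. If $u^2=\Omega(B)$, it incurs $O(ul^2/(BM)+ul/B)$ misses.

*Proof.* Copy the source to a row-major temporary, apply Lemma 1(a) to all rows in parallel, and merge the results into the target. Copy and merge by recursively halving the longer side, halving the height in case of a tie.

If $ul\le\epsilon M$, everything fits in cache and occupies $O(ul/B)$ lines. Otherwise $l=\Omega(\sqrt M)=\Omega(B)$, so the additive $1$ in Lemma 1(a) is absorbed. In this case the copying recursion reaches pieces of area $\Theta(M)$ and width $\Omega(B)$ that fit in cache. Each occupies $O(M/B)$ lines in either layout. ∎

### B. Reduction to Tiles

Fix a power of two $v$, and call the aligned $v\times v$ blocks *tiles*. Initialize the table to $+\infty$, except for $D[0,0]=0$.

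On a block of side $m>v$, procedure SOLVE chooses a power of two $b$ and divides the block into sub-blocks $(I,J)$, $0\le I,J<b$. For $a=0,\dots,2b-2$ it performs the following three steps in series. Each step runs in parallel over all $(I,J)$ with $I+J=a$.

1. Call SOLVE on $(I,J)$.
2. If $J+1<b$, let $e$ be the largest power of two dividing $J+1$. Update the blocks $(I,J+1),\dots,(I,J+e)$ horizontally from $(I,J+1-e),\dots,(I,J)$.
3. Perform the symmetric vertical update.

On a tile, SOLVE first applies the diagonal transitions entering from the three neighboring tiles. Let $E[x]$ be the resulting value of cell $x$. It then calls a *tile solver* to compute

$$
D[y]=\min_x\big(E[x]+\operatorname{dist}(x,y)\big), \tag{2}
$$

where $x,y$ range over the tile and $\operatorname{dist}$ is the least cost of a sequence of transitions.

We use two choices of parameters:

- The *binary* choice has $v=1$ and $b=2$.
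- The *growing* choice has $v=n^{\Omega(1)}$ and $b=\min\{2n/m,\ v,\ m/v\}$.

**Lemma 3.** SOLVE computes (1). Apart from the tile solvers, it uses $O(n^3)$ work, $O(n^2)$ space and $O(Q_{\rm BG})$ misses under either choice. Its time is $O(n^{\log 3})$ under the binary choice. Under the growing choice, its time is $O\big((n/v)(T_{\rm tile}+\log n)\log n\big)$, where $T_{\rm tile}$ is the time of a tile solver.

*Proof.* **Correctness, work and space.** Step 2 updates the right half of each dyadic interval of block columns from its left half. Each pair $(I,J_1),(I,J_2)$ with $J_1<J_2$ is therefore handled exactly once, after the first is solved and before the second is started. Concurrent horizontal updates use different rows. The same statements hold for Step 3 and columns.

When a tile starts, all other tiles weakly above and to its left are finished. So $E$ accounts for every transition entering the tile, and (2) gives the final values. Each horizontal or vertical transition between tiles costs $O(1)$ amortized work. The space bound follows from Lemma 2.

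**Cache.** Both choices satisfy $b\le 2n/m$ and $(m/b)^2\ge m/2$. At a level with $m^2>\epsilon M$, the second inequality gives $(m/b)^2=\Omega(B)$, so the cache bound of Lemma 2 applies.

Its first terms sum to $O(n^3/(BM))$ over all such levels. Its second terms sum to $O((n^2/B)\log b)$ on each level. If the last such level has parameters $m,b$, then the logarithms add up to

$$
\log(nb/m)\le 1+2\log(n/m)=O\big(\log(2+n/\sqrt M)\big).
$$

A maximal block with $m^2\le\epsilon M$ fits in cache together with its three neighbors and its temporaries. It costs $O(m^2/B)$ misses. If tiles are larger than this, the diagonal transitions and the copying to and from the solver cost $O(v^2/B)$ per tile. Either contribution totals $O(n^2/B)$.

**Time.** We have $T(m)\le(2b-1)\big(T(m/b)+O(\log m)\big)$. This gives the binary bound.

Under the growing choice, a level with $b=2n/m$ at least squares $n/m$ and at least doubles it. There are at most $\log\log n+O(1)$ such levels, and only $O(1)$ others. The product of the factors $2b$ is thus $O((n/v)\log n)$. ∎

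In the serial execution all tile solvers reuse one scratch area. For the analysis we reserve half of the cache for it, since optimal replacement can only do better. If the area fits there, it is loaded once for the entire computation.

### C. Fork-Join Algorithms

**Theorem 4.** There are cache-oblivious fork-join (min,+) programs for (1) with $O(n^3)$ work, $O(n^2)$ serial space, and

(a) $O(n^{3/4}\log^3 n)$ time and $O(Q_{\rm CR})$ misses, or

(b) $O(n^{5/6}\log^3 n)$ time and $O(Q_{\rm BG})$ misses.

*Proof.* When a tile is reached, form its $v^2\times v^2$ transition matrix. It is upper triangular if the cells are listed row by row. Compute its closure and obtain (2) by one more product. By Lemma 1(b), this takes $O(v^6)$ work, $O(\log^2 n)$ time and $O(v^4)$ scratch space.

The total work is $O(n^3+n^2v^4)$, and the time is $O((n/v)\log^3 n)$.

If the scratch area fits in its half of the cache, its misses are negligible. Otherwise $M=O(v^4)$, and all solvers together incur

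$$
O\Big(\frac{n^2v^4}{B\sqrt M}\Big)=O\Big(\frac{n^2v^6}{BM}\Big)
$$

misses. Use the first expression with $v=\Theta(n^{1/4})$ for (a), and the second with $v=\Theta(n^{1/6})$ for (b). ∎

### D. Nested Dataflow Algorithms

**Theorem 5.** There are cache-oblivious ND (min,+) programs for (1) with $O(n^3)$ work, $O(n^2)$ serial space, and

(a) $O(n^{2/3}\log^{5/2} n)$ time and $O(Q_{\rm CR})$ misses, or

(b) $O(n^{3/4}\log^{5/2} n)$ time and $O(Q_{\rm BG})$ misses.

*Proof.* Let DIST$(x)$ compute $\operatorname{dist}(x,\cdot)$ within a tile. It runs binary SOLVE on a fresh $v\times v$ array, initialized to $0$ at $x$ and $+\infty$ elsewhere.

The tile solver calls the following procedure LAZY on the set of all cells of the tile.

- On a single cell $x$, run DIST$(x)$ and then add $E[x]$ to every entry.
- On a larger set, recurse on its two halves in parallel and then take the entrywise minimum.

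This computes (2) in $O(v^5)$ work and $O(v^2\log v)$ serial space.

Now replace every "$;$" outside the DIST calls, including those of the outer SOLVE, by "$\leadsto$". The fire rule passes an arrow to all children of its sink, and discards it when the sink is a DIST call. This is safe because DIST reads only costs and its own arrays. The serial execution is unchanged.

No edge enters a DIST call from outside. A directed path therefore meets at most one such call, at its beginning. The rest of the tile solver takes $O(\log v)$ time. By Lemma 3,

$$
T_\infty=O\big(v^{\log 3}+(n/v)\log^2 n\big),\qquad T_1=O(n^3+n^2v^3).
$$

Again the solvers' misses matter only if the scratch area does not fit, and then $M=O(v^2\log v)$. Applying Lemma 3 to the $n^2$ DIST calls and adding the merges bounds these misses by

$$
O\Big(\frac{n^2v^3}{BM}+\frac{n^2v^2\log v}{B}\Big).
$$

For (a), take $v=\Theta(n^{1/3}/\sqrt{\log n})$, so that $\sqrt M\,v^2\log v=O(n)$. For (b), take $v=\Theta(n^{1/4}/\sqrt{\log n})$, so that $Mv^2\log v=O(n)$. ∎

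**Discussions:** A speedup of about $v$ comes from $n^2v^2$ distances within tiles. The fork-join solver keeps them out of memory when $v^4$ words fit in cache. The ND solver needs room for only about $v^2$ words. The next section shows that both thresholds are inherent.

## IV. Lower Bounds

**Organization:** Lemma 6 associates a tree of operations with each path through the table. Lemma 7 analyzes a random path. Lemmas 8 and 9 show that much of its tree must be evaluated without help from memory. Lemmas 10 and 11 limit how much can be evaluated in this way within time $T_\infty$. Theorem 12 combines these bounds.

Fix a program that computes $D[n,n]$ for all nonnegative costs, and fix one serial execution. Assume that $n$ is large and $T_\infty\le n$. An operation with a constant operand yields only a constant or a copy, so we delete such operations. This preserves the fork-join property and increases no bound.

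Let $X$ be the set of operations whose results are ever written to the lower memory. Number the steps of the execution $1,\dots,T_1$. Let $Y_\sigma$ be the set of operations whose results are in cache immediately before or immediately after step $\sigma$. Then

$$
|X|\le BQ_1,\qquad |Y_\sigma|\le 2M.
$$

An operation outside $X$ belongs to $Y_\sigma$ for every $\sigma$ from its own step to the step of any operation that uses it. These sets do not depend on the costs, and we use nothing else about the cache.

### A. Parse Trees and Boundaries

A *parse tree* is obtained by unfolding the program from its output, keeping both operands of every sum and one operand of every minimum. Its *term* is the multiset of costs at its leaves. The output equals the least total cost of a term.

A *path term* is the set of costs along a sequence of transitions from $(0,0)$ to $(n,n)$. Assign the lengths $j-q$, $i-p$ and $2$ to $w(q,j)$, $w'(p,i)$ and $s_{ij}$, respectively. Every path term has length $2n$.

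Regard $w'(p,i)$ as an edge between rows $p,i$, and $w(q,j)$ as an edge between columns $q,j$. Regard $s_{ij}$ as two edges, one between rows $i-1,i$ and one between columns $j-1,j$. The *boundary* $\partial L$ of a multiset $L$ of costs is the set of rows and columns of odd degree. All path terms have the same boundary.

**Lemma 6.** Every path term $\pi$ has a parse tree $\tau(\pi)$ in which no operation is repeated. For any operation $g$, the boundary of the leaves below $g$ is the same in all trees $\tau(\pi)$ that contain $g$.

*Proof.* Given any term, set its costs to $0$ and all others to $1$. The output is $0$, so the term contains a path term. Hence every term has length at least $2n$, with equality only for path terms.

Now set the costs of $\pi$ to $1$ and all others to $2n+1$. The output is at most $|\pi|\le2n$. Fix an optimal operand at every minimum, and let $\tau(\pi)$ be the resulting tree. Its term uses only costs of $\pi$ and contains a path term, which by length must be $\pi$. Its value is at most $|\pi|$, so no leaf is repeated. A repeated operation would repeat leaves.

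If $g$ occurs in $\tau(\pi)$ and $\tau(\pi')$, exchange the two subtrees at $g$. The new terms have total length $4n$, so both are path terms. The exchange thus preserves the boundary of the whole term, and the two subtrees have equal boundaries. ∎

Write $\partial g$ for this common boundary, with $\partial g=\emptyset$ if $g$ occurs in no $\tau(\pi)$. Applying the lemma to a path of unit steps also shows that $T_1\ge n$.

### B. A Random Path

Let $\gamma=2$ for general programs and $\gamma=4$ for fork-join programs. Put

$$
r=\big\lceil2\sqrt{\log T_1}\,\big\rceil,\qquad \beta=r^2 .
$$

Thus $2^{-\beta}\le T_1^{-4}$ and $\beta\ge4\log n$. Let $k$ be the least positive integer with

$$
k^\gamma\ge2^{r+3}\beta^5M
\quad\text{and}\quad
n^2k^2\ge2^{12}\beta^7BQ_1. \tag{3}
$$

In particular $k\ge4$. Until Theorem 12, assume $n\ge32\beta^2k$. Let $d$ be the largest power of two with $2\beta kd\le n$. Then

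$$
d>\frac n{4\beta k}\ge8\beta,\qquad d^2k^4\ge2^8\beta^5BQ_1. \tag{4}
$$

The path will have $d$ diagonal steps, and its slope will be random at every scale. Choose the following independently and uniformly:

- $\xi_t,\eta_t\in\{1,\dots,k\}$ for $1\le t\le d$;
- $Z_0\in\{1,\dots,d\}$;
- $Z_I\in\{1,\dots,|I|\}$ for every dyadic interval $I\subseteq\{1,\dots,d\}$.

Define

$$
c_t=Z_0+\sum_I\min\{Z_I,\ |I\cap[1,t]|\},\qquad
i_t=2k(t-1)+2\xi_t,\qquad
j_t=2k(c_t-1)+2\eta_t.
$$

The singleton intervals make $c_t$ strictly increasing, and $c_d\le d(\log d+2)<\beta d$. So $(i_t)$ and $(j_t)$ are increasing sequences of positive even numbers below $n$. Set $i_0=j_0=0$ and $i_{d+1}=j_{d+1}=n+1$.

Let $\pi$ consist of the *rungs* $s_{i_tj_t}$ for $1\le t\le d$, together with $w'(i_t,i_{t+1}-1)$ and $w(j_t,j_{t+1}-1)$ for $0\le t\le d$. This is a path term. Write $\tau=\tau(\pi)$.

For $1\le t<d$, *gap $t$* consists of the rows $i_t,\ i_{t+1}-1$ and the columns $j_t,\ j_{t+1}-1$. Checking the degrees of these rows and columns gives the following fact.

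> **(∗)** If $L\subseteq\pi$ contains exactly one of rungs $t$ and $t+1$, then $\partial L$ contains a row and a column of gap $t$.

Over all random choices, a row $x$ can belong to a gap of at most one index, which we call $t(x)$. We use two kinds of events.

- A *pin* is a row $x$ for which $t=t(x)$ is defined, together with a column. It is *hit* if both belong to gap $t$. Its *footprint* is $\{t,t+1\}$.
- A *link* is a pair of pins with indices $t$ and $t'\ge t+4$. It is *hit* if both pins are. Its *weight* is $\lfloor(t'-t)/4\rfloor$ and its *footprint* is $[t,t'+1]$.

Pins or links are *separated* if their footprints are pairwise disjoint.

**Lemma 7.**

(a) Any $h$ separated pins are all hit with probability at most $k^{-2h}$.

(b) Separated links of weights $\ell_1,\dots,\ell_h$ are all hit with probability at most $\prod_a 1/(\ell_ak^4)$.

(c) A single link of weight $\ell$ is hit with probability at most $1/(d\ell k^4)$.

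*Proof.* Hitting a pin of index $t$ prescribes one of $\xi_t,\xi_{t+1}$. It also prescribes $\eta_u$ and $c_u$ for one $u\in\{t,t+1\}$. The parities of the row and column determine which variables these are. This proves (a) and supplies the factors $k^{-4}$ in (b) and (c).

Hitting a link also prescribes $c_{u'}-c_u$, where $u\le t+1$ and $u'\ge t'$. The interval $(u,u']$ has at least $4\ell-1$ elements, so it contains a dyadic interval $I$ with $|I|\ge\ell$. The difference $c_{u'}-c_u$ equals $Z_I$ plus contributions from other dyadic intervals that meet $(u,u']$.

Select such an $I$ for each link, and condition on all unselected $Z$ variables. By separation, each difference now depends only on its own selected variable. It has the prescribed value with probability at most $1/\ell$, independently of the others. This proves (b).

For (c), once all $Z_I$ are fixed, the value of $c_u$ prescribes $Z_0$. ∎

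We will use one consequence repeatedly. Take a fixed set of pins, or of links, whose individual bounds $k^{-2}$ or $1/(\ell k^4)$ sum to at most $\nu$. Then

$$
\Pr[\text{some $h$ separated members are all hit}]\le\frac{\nu^h}{h!}\le\min\{\nu^h,(e\nu/h)^h\}. \tag{5}
$$

### C. Values Written to Memory Rarely Help

Call $g$ *narrow* if $\partial g$ has at most $\beta$ rows and at most $\beta$ columns. A narrow operation *owns* the pins and links formed from $\partial g$, of which there are at most $\beta^2$ and $\beta^4$, respectively. Other operations own nothing. Ownership does not depend on $\pi$.

The *spine* of $\tau$ consists of the operations above rung $1$ or rung $d$. It is a union of two chains, so it has at most $2T_\infty$ operations.

Process $\tau$ from the leaves upward. Whenever an operation has at least $4\beta$ unclaimed rungs below it, *mark* it and let it claim them all. A mark claims fewer than $8\beta$ rungs, and fewer than $4\beta$ remain unclaimed at the end. By (4) there are at least $d/(16\beta)$ marks. Let $\mu(g)$ be the number of marks in the subtree rooted at $g$.

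**Lemma 8.** Let $g$ be a narrow operation of $\tau$, off the spine, with $\mu(g)\ge1$. Then $g$ owns a hit link of weight at least $\mu(g)$. Given $q$ such operations with disjoint subtrees, at least $q/2$ of these links are separated.

*Proof.* Split the rungs below $g$ into maximal runs of consecutive indices. No run contains $1$ or $d$. By (∗), the gap before each run contains a row of $\partial g$, so there are at most $\beta$ runs.

There are at least $4\beta\mu(g)$ rungs below $g$, so some run $[t+1,t']$ has at least $4\mu(g)$ of them. Applying (∗) to gaps $t$ and $t'$ gives the link.

Disjoint subtrees give disjoint runs. Order them from left to right and keep the first, third, and so on. ∎

Call an operation of $\tau$ *clean* if it is off the spine and neither it nor any of its off-spine ancestors belongs to $X$. Let $N$ be the number of clean marks.

**Lemma 9.** With probability at least $3/4$, all operations of $\tau$ are narrow and $N\ge d/(32\beta)-2T_\infty$.

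*Proof.* If $g$ occurs in $\tau$, every row of $\partial g$ other than $0$ and $n$ has the form $i_t$ or $i_t-1$. If $\partial g$ has more than $\beta$ rows, this prescribes at least $(\beta-2)/2$ of the $\xi_t$. Since $k\ge 4$, the probability is at most $2^{2-\beta}$. The same argument applies to columns after conditioning on the $c_t$. So all operations of $\tau$ are narrow except with probability at most $4T_1^{-3}$.

Sum the weights of the hit links owned by each member of $X$. By Lemma 7(c) and (4), the expected total is at most

$$
\frac{BQ_1\beta^4}{dk^4}\le\frac d{256\beta}.
$$

By Markov's inequality, the total is at most $d/(32\beta)$ with probability at least $7/8$.

When both events hold, apply Lemma 8 to the topmost off-spine members of $X$ in $\tau$. Their subtrees contain at most $d/(32\beta)$ marks in all. Every other mark is clean or lies on the spine. ∎

### D. Arbitrary Dataflow Programs

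**Lemma 10.** Let $\gamma=2$. With probability $1-o(1)$, the following holds: if all operations of $\tau$ are narrow, then $N\le2\cdot81^r\,T_\infty$.

*Proof.* For a step $z$, let $H(z)$ be the set of midpoints probed by binary search for $z$ in $[1,T_1]$. Then $|H(z)|\le\beta$, so the operations in $\bigcup_{\sigma\in H(z)}Y_\sigma$ own at most $2M\beta^3$ pins. By (3) and (5), the probability that $r$ separated ones are hit is at most

$$
(2M\beta^3/k^2)^r\le2^{-r^2}\le T_1^{-4}.
$$

Assume that this happens for no $z$, and that all operations of $\tau$ are narrow.

The clean operations form at most $2T_\infty$ connected pieces of $\tau$, since each piece hangs from a different spine operation. We show that a piece has at most $81^r$ marks.

Discard the operations of the piece that have no rung below them. Group the others into *classes* by their sets of rungs. A class is a vertical path and contains at most one mark. Contracting the classes gives a tree of maximum degree three.

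The *lifetime* of a class is the closed interval of steps from its lowest operation to the parent of its highest. Adjacent classes have intersecting lifetimes. Clean operations are outside $X$, so at every step $\sigma$ of its lifetime a class has a member in $Y_\sigma$.

Start with the window $[1,T_1]$ and all classes of the piece. Suppose we currently have $K$ connected classes whose lifetimes lie in the window. Remove the $x$ classes alive at its midpoint. At most $2x+1$ components remain, and each lies entirely on one side of the midpoint. Continue on the side of the largest component, keeping only that component. If it has $K'$ classes, then $K\le x+(2x+1)K'$, and hence

$$
2K+1\le(2x+1)(2K'+1)\le3^x(2K'+1).
$$

Stop when no class remains, and let $z$ be the last midpoint. If $q$ classes were removed at midpoints, the piece had at most $3^q$ classes. Each of these $q$ classes has a member in $\bigcup_{\sigma\in H(z)}Y_\sigma$.

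Their $q$ rung sets are distinct and nonempty, and any two are nested or disjoint. Let $a$ be the number of gaps $t$ such that one of the sets contains exactly one of rungs $t,t+1$. Each set is a union of some of the $a-1$ intervals between these gaps, so $q<2a$.

By (∗), each of the $a$ gaps supplies a hit pin owned by a member of $\bigcup_{\sigma\in H(z)}Y_\sigma$. At least $a/2$ of these pins are separated. Hence $a<2r$ and $q<4r$. ∎

### E. Fork-Join Programs

A fork-join program may nest up to $T_\infty$ joins, with different cache contents at each. The factor $1/\ell$ in Lemma 7(b) lets us handle all of them together.

**Lemma 11.** Let the program be fork-join and let $\gamma=4$. With probability $1-o(1)$, the following holds: if all operations of $\tau$ are narrow, then $N\le40r\beta^24^r\,T_\infty$.

*Proof.* Represent the program by its tree of tasks. Make serial nodes binary, and merge directly nested parallel nodes. Write $T(A)$ for the time of task $A$. For a parallel node $P$, let $Y(P)=Y_\sigma$, where $\sigma$ is the step of the last operation of $P$.

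For an operation $z$, list its parallel ancestors as $P_1,P_2,\dots$, innermost first. A serial node lies between any two of them, so $T(P_a)\ge a$.

**Two events.** With probability $1-o(1)$, the following hold for every $z$.

- **(E1)** For all $1\le m,\ell\le n$ such that $P_m$ exists, the members of $Y(P_1)\cup\dots\cup Y(P_m)$ own fewer than $r\lceil m/\ell\rceil$ separated hit links of weight at least $\ell$.
- **(E2)** Consider the links that, for some $a$, have weight at least $a$ and an owner in $Y(P_a)$. No $r$ separated ones are all hit.

To see this, put $\theta=2M\beta^4/k^4$. By (3), $\theta\le2^{-r}/(4\beta)$. For (E1), apply (5) with $\nu=\theta m/\ell$ and $h=r\lceil m/\ell\rceil$. The failure probability is at most $(e\theta)^h\le2^{-r^2}$. For (E2), apply it with $\nu=\theta\sum_{a\le n}1/a\le\theta\beta$ and $h=r$, which gives the same bound. There are at most $2T_1^3$ cases in all, and $2^{-r^2}\le T_1^{-4}$.

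Assume from now on that (E1) and (E2) hold and that all operations of $\tau$ are narrow.

**Exits.** Let $C$ be a child of a parallel node $P$. An *exit* of $C$ is a clean operation in $C$ whose parent in $\tau$ lies outside $C$. We need three facts.

1. Every exit of $C$ belongs to $Y(P)$. Its parent cannot lie in another child of $P$, so the parent follows all of $P$. The exit is not in $X$, so it stays in cache until then.
2. The exits of a family of pairwise parallel tasks have disjoint subtrees in $\tau$. There is no dependency between different tasks of the family, and a chain of dependencies that leaves a task never returns to it.
3. If $C$ has no spine operation, every clean mark in $C$ lies in the subtree of an exit. To find that exit, follow the ancestors of the mark until they leave $C$.

Call $C$ *long* if it contains a spine operation or has an exit $g$ with $\mu(g)\ge T(P)$. Otherwise call it *short*.

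For a task $A$ and an operation $z$ in it, count the long tasks whose parent is on the task-tree path from $A$ to $z$ but which are not themselves on that path. Let $\rho(A)$ be the maximum count over $z$.

The counted tasks are pairwise parallel, so at most two of them meet the spine. Each of the others is a child of some $P_a$ and has an exit in $Y(P_a)$ with $\mu\ge T(P_a)\ge a$. By Lemma 8 and (E2), there are fewer than $2r$ of these. Hence

$$
\rho(A)\le2r+2. \tag{6}
$$

**Induction.** Let $N(A)$ be the number of clean marks in $A$, and put

$$
\Lambda=5r\beta,\qquad F(A)=\big(2^{\rho(A)+1}-1\big)\big(1+\log T(A)\big).
$$

We prove by induction on the task tree that

$$
N(A)\le\Lambda\,T(A)F(A). \tag{7}
$$

Walk down from $A$. At a serial node, enter a child of largest time. At a parallel node with exactly one long child, enter that child. Stop at an operation or at any other parallel node, and call the final node $A^*$.

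The operations of $A$ fall into three groups.

*Group 1: the short children of the visited parallel nodes, together with $A^*$ if it is an operation.* These short children are pairwise parallel. Choose an operation $z$ in $A^*$, and let $P_1,\dots,P_m$ be its parallel ancestors within $A$. They include all visited parallel nodes, and $m\le T(A)$.

Every exit of the short children has $\mu<T(A)$. For $1\le\ell\le T(A)$, Lemma 8 and (E1) show that at most $2r\lceil m/\ell\rceil\le4rT(A)/\ell$ of these exits have $\mu\ge\ell$. Sum over $\ell$ and use Fact 3. The group has at most

$$
1+4r\beta\,T(A)\le\Lambda T(A)
$$

clean marks.

*Group 2: the children $C$ left behind at serial nodes.* Here $T(C)\le T(A)/2$ and $\rho(C)\le\rho(A)$, so $F(C)\le F(A)-1$. By induction,

$$
N(C)\le\Lambda\,T(C)\big(F(A)-1\big).
$$

*Group 3: the long children $C$ of $A^*$.* If there are any, their number is some $f\ge2$, and each has $\rho(C)\le\rho(A)-f+1$. Since $2\le f\le2^{f-1}$,

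$$
\sum_CF(C)\le\big(2^{\rho(A)+1}-2\big)\big(1+\log T(A)\big)\le F(A)-1.
$$

By induction, the group has at most $\Lambda\,T(A^*)(F(A)-1)$ clean marks.

The times of the tasks in Group 2, together with $T(A^*)$, sum to at most $T(A)$. Adding the three groups proves (7). At the root, (6) gives $F\le2^{2r+3}\beta$, and the lemma follows. ∎

### F. The Trade-off

**Theorem 12.** There is an absolute constant $c$ such that the following holds for all sufficiently large $n$. Suppose a (min,+) program computes $D[n,n]$ for all nonnegative costs with work $T_1$ and time $T_\infty$, and has an execution with $Q_1$ misses on a cache with parameters $M,B$. Then

$$
T_\infty\ \ge\ 2^{-c\sqrt{\log T_1}}\ \min\Big\{\frac n{M^{1/\gamma}},\ \frac{n^2}{\sqrt{BQ_1}}\Big\}
$$

with $\gamma=2$. If the program is fork-join, the bound holds with $\gamma=4$.

*Proof.* The case $T_\infty>n$ is trivial. By (3),

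$$
k\le2^{O(r)}\max\{M^{1/\gamma},\ \sqrt{BQ_1}/n\},
$$

so it suffices to prove $T_\infty\ge2^{-O(r)}n/k$. If $n<32\beta^2k$, this follows from $T_\infty\ge1$.

Otherwise, some path satisfies the conclusions of both Lemma 9 and the applicable one of Lemmas 10 and 11. For that path,

$$
\frac d{32\beta}-2T_\infty\le N\le2^{O(r)}T_\infty .
$$

Together with $d>n/(4\beta k)$, this gives the bound. ∎

**Corollary 13.** Consider (min,+) programs for $D[n,n]$ with polynomial work, or more generally with work $n^{o(\log n)}$. Meeting a cache bound below, even at just the indicated cache size and for one line size, requires the indicated time.

| Programs | Cache bound | Cache size $M$ | Time at least |
|---|---|---|---|
| Fork-join | $O(Q_{\rm CR})$ | $\Theta(n)$ | $n^{3/4-o(1)}$ |
| Fork-join | $O(Q_{\rm BG})$ | $\Theta(n^{2/3})$ | $n^{5/6-o(1)}$ |
| Arbitrary DAG, including ND | $O(Q_{\rm CR})$ | $\Theta(n^{2/3})$ | $n^{2/3-o(1)}$ |
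| Arbitrary DAG, including ND | $O(Q_{\rm BG})$ | $\Theta(n^{1/2})$ | $n^{3/4-o(1)}$ |

Thus all four exponents in Theorems 4 and 5 are optimal for such programs.

*Proof.* In the four rows, $BQ_1$ is $O(n^{5/2})$, $O(n^{7/3})$, $O(n^{8/3})$ and $O(n^{5/2})$, respectively. Both terms of the minimum in Theorem 12 are then at least a constant times the stated power of $n$. Finally, $2^{c\sqrt{\log T_1}}=n^{o(1)}$. ∎

**Discussions:** Tang's exponent $3/4$ is optimal in two settings: fork-join programs at the classic cache bound, and ND programs at the Blelloch–Gu bound. Under either cache bound, ND is faster than every polynomial-work fork-join (min,+) program by a factor of $n^{1/12-o(1)}$. This separation persists however the fork-join program reassociates its sums or recomputes its values.

## V. Conclusion and Related Works

**Concluding Remarks:** GAP can be solved cache-obliviously in sublinear time with cubic work, quadratic serial space, and either of the two established cache bounds. For (min,+) programs, the best time exponent depends on the cache bound and on whether partial dependencies are available. Additional polynomial work does not change it.

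**Open Problems:** Our lower bounds do not cover algorithms that branch on comparisons, subtract costs, or manipulate their bits. It would be interesting to know whether the separation survives in such models. The subpolynomial factors in Corollary 13 also remain to be determined.

**Related Works:** The closest work is Tang's [1], which supplies the question and the combination of small closures with a recursive outer algorithm. Tang and Wang [7] had announced a processor-adaptive version that bounds space and cache misses at the price of a factor of the processor count in time. Theorem 4(a) is close to these constructions. Blelloch and Gu [4] introduced the row-by-row updates with layout conversion that we use in Lemma 2, and binary SOLVE is essentially their algorithm. The dyadic update order is familiar from online multiplication [8]. Tang and Gao [9] give a processor-aware GAP algorithm for $o(n)$ processors.

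Counting parse trees goes back to Jerrum and Snir [10]. Our use of boundaries is related to the treewidth lower bounds of Komarath, Pandey and Rahul [11] and their bounded-depth refinement by Bhargav et al. [12]. Those results concern circuit size. Hong and Kung [13] initiated lower bounds on memory traffic, and Papadimitriou and Ullman [14] proved a communication–time trade-off. Both study a fixed computation DAG.

Dinh, Simhadri and Tang [5] showed that ND shortens the critical paths of particular divide-and-conquer algorithms. Corollary 13 compares ND with all polynomial-work fork-join (min,+) programs for one problem. The recursive subdivision of time in Lemma 10, and the factor $2^{O(\sqrt{\log T_1})}$, have precedents in time–space bounds for directed connectivity [15], [16].

## References

[1] Y. Tang. Nested dataflow algorithms for dynamic programming recurrences with more than O(1) dependency. arXiv:1911.05333, 2019.

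[2] Z. Galil and K. Park. Parallel algorithms for dynamic programming recurrences with more than O(1) dependency. *J. Parallel Distrib. Comput.* 21, 1994.

[3] R. Chowdhury and V. Ramachandran. Cache-oblivious dynamic programming. *SODA*, 2006.

[4] G. Blelloch and Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330.

[5] D. Dinh, H. V. Simhadri and Y. Tang. Extending the nested parallel model to the nested dataflow model with provably efficient schedulers. *SPAA*, 2016.

[6] M. Frigo, C. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. *ACM Trans. Algorithms* 8, 2012.

[7] Y. Tang and S. Wang. Brief announcement: STAR (space-time adaptive and reductive) algorithms for dynamic programming recurrences with more than O(1) dependency. *SPAA*, 2017.

[8] M. Fischer and L. Stockmeyer. Fast on-line integer multiplication. *J. Comput. Syst. Sci.* 9, 1974.

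[9] Y. Tang and W. Gao. Balanced partitioning of several cache-oblivious algorithms. arXiv:2011.01441, 2020.

[10] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.

[11] B. Komarath, A. Pandey and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778.

[12] C. S. Bhargav, S. Chen, R. Curticapean and P. Dwivedi. Monotone bounded-depth complexity of homomorphism polynomials. arXiv:2505.22894, 2025.

[13] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[14] C. Papadimitriou and J. Ullman. A communication-time tradeoff. *SIAM J. Comput.* 16, 1987.

[15] G. Barnes, J. Buss, W. Ruzzo and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.* 27, 1998.

[16] J. Edmonds, C. K. Poon and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28, 1999.
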